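# Scenario Reduction within a Factor 3/2

Claude

*Autonomous unpublished manuscript*

### Bounds for Metric Costs and Few Preserved Scenarios

**Abstract.** Given a probability distribution with $N$ scenarios and a metric cost function, optimal scenario reduction asks for the measure on $n$ of these scenarios that is nearest to it in the Kantorovich distance. The bounds of Dupačová, Gröwe-Kuska and Römisch for the optimal distance may differ by an arbitrarily large factor. We give a randomized algorithm whose bounds differ by the factor $3/2$. Its running time is $2^{O(n\log^2 n)}$ times a fixed polynomial in the input length. The best factor previously known for running times of the form $f(n)$ times a polynomial was $1.546$. We also show that no factor below $29/20$ is attainable in polynomial time unless P = NP, nor in time $f(n)$ times a polynomial if the gap exponential time hypothesis holds.

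**Key words.** Stochastic programming – scenario reduction – Kantorovich metric – Fortet-Mourier metrics – $k$-median – parameterized approximation

*Mathematics Subject Classification:* 90C15, 68W25, 68Q17

## 1. Introduction

The effort of solving a stochastic program

$$\min_{x\in X}\int_\Omega f_0(\omega,x)\,P(d\omega),\qquad P=\sum_{i=1}^N p_i\delta_{\omega_i},\quad p_i>0,$$

grows with the number $N$ of scenarios. Guided by stability estimates, Dupačová, Gröwe-Kuska and Römisch [9] proposed to replace $P$ by a measure $Q$ on $n<N$ of its scenarios that minimizes the Kantorovich functional $\hat\mu_c(P,Q)$. This is the least cost of transporting $P$ to $Q$ at unit costs $c$.

Their Theorem 2 settles the choice of the weights. If $J$ is the index set of deleted scenarios, it is optimal to move each of them to a nearest preserved one. What remains is the problem

$$D^*:=\min\Big\{D_J=\sum_{i\in J}p_i\min_{j\notin J}c(\omega_i,\omega_j)\;:\;\#J=N-n\Big\}.\tag{1}$$

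Their Theorem 4 encloses $D^*$ between two computable bounds, which lead to backward reduction and forward selection. We study how tight such an enclosure can be made when $c$ is a metric.

The upper bound of [9] is not within any constant factor of $D^*$ [19]. The same is true of greedy deletion [5]. For metric $c$, problem (1) is a $k$-median problem, so constant factors are available in polynomial time [3,19]. The factor $2+\varepsilon$ was reached in [6], and $1+2/e+\varepsilon\approx1.736$ is obtained in the preprint [17].

Since $n$ is often much smaller than $N$, it is natural to admit running times $f(n)L^{O(1)}$, where $L$ is the input length and the exponent does not depend on $n$. This excludes enumeration of all subsets. In such time the factor $1+2/e+\varepsilon$ was obtained in [7]. It is best possible, under the gap exponential time hypothesis, if the centers must come from a separate list of candidates.

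In (1), however, every scenario may be preserved. Anand and Lee [1] used this to reach the factor $1.546$, which to our knowledge is the best so far (see also the recent account in [4]). The known hardness factors for (1) are $1+1/e\approx1.368$ and, for polynomial time under the unique games conjecture, $1.416$ [1].

We improve both sides. For metric $c$, a randomized algorithm computes in time $2^{O(n\log^2n)}L^{O(1)}$ a set $J$ that satisfies

$$\tfrac23\,D_J\le D^*\le D_J$$

with probability at least $1/2$. Factors below $29/20=1.45$ are NP-hard, and the gap exponential time hypothesis excludes them in time $f(n)L^{O(1)}$. The interval between $1.45$ and $1.5$ remains open. The algorithm has large constants, and it does not improve the best factor for polynomial time.

We build on the scheme of [7], which passes to a small sample and guesses a *leader* close to each optimal scenario. From [1] we take the idea of sometimes preserving the leader instead of the scenario proposed by a linear program. The new point is that a scenario which could belong to either of two optimal clusters can lead both. One preserved scenario then protects two clusters.

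In Section 2 we reduce the information needed about an optimal solution to a short list of possibilities. Section 3 contains the algorithm and its analysis. In Section 4 we prove the hardness results.

## 2. On probability metrics and small samples

Throughout, the data are rational, $1\le n<N$, and $d(i,j):=c(\omega_i,\omega_j)$ is a metric on $I=\{1,\dots,N\}$. For a nonempty set $S\subset I$ of preserved indices we write

$$d(i,S)=\min_{j\in S}d(i,j),\qquad D(S)=\sum_{i\in I}p_i\,d(i,S)=D_{I\setminus S}.$$

Enlarging $S$ does not increase $D(S)$. Hence $D^*>0$ is the minimum of $D(S)$ over $\#S\le n$.

*Remark 1.* (Fortet-Mourier metrics)
Let $c$ be merely symmetric, zero on the diagonal and positive elsewhere, and let $\Omega=\{\omega_1,\dots,\omega_N\}$. Let $\hat c$ be the shortest path metric generated by $c$. The conditions $\varphi(\omega)-\varphi(\tilde\omega)\le c(\omega,\tilde\omega)$ and $\varphi(\omega)-\varphi(\tilde\omega)\le\hat c(\omega,\tilde\omega)$ define the same class of functions on $\Omega$. By Kantorovich-Rubinstein duality, the Fortet-Mourier metric $\zeta_c$ therefore equals $\hat\mu_{\hat c}$, as observed in [14]. So our algorithm also applies to reduction with respect to $\zeta_c$.

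We fix $\varepsilon=10^{-4}$. Local search [3] yields in polynomial time a set $S_0$ of $n$ indices with

$$D^*\le\Lambda:=D(S_0)\le6D^*.$$

The first lemma is the standard sensitivity sampling argument (cf. [11]).

**Lemma 1.** *(sampling)*
*For some $m=O(n^3\log N)$ one can draw in polynomial time a set $K\subset I$ with $\#K\le m$ and weights $w_v>0$, $v\in K$, with the following property. With probability at least $3/4$, the function $\hat D(S):=\sum_{v\in K}w_vd(v,S)$ satisfies*

$$|\hat D(S)-D(S)|\le\varepsilon D(S)\quad\text{whenever }1\le\#S\le n.\tag{2}$$

*Proof.* Partition $I$ into cells by assigning each index to a nearest element of $S_0$. Let $P_i$ be the probability of the cell containing $i$, and let $o\in S_0$ be its center. Summing the triangle inequality over the cell gives $P_i\,d(o,S)\le\Lambda+D(S)\le7D(S)$. Hence

$$p_id(i,S)\le t_iD(S),\qquad t_i:=p_i\Big(\frac{6d(i,S_0)}{\Lambda}+\frac7{P_i}\Big),\qquad t:=\sum_it_i\le6+7n.$$

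Draw $m$ indices independently with probabilities $t_i/t$. Each draw of $i$ adds $p_it/(mt_i)$ to its weight. Then $\hat D(S)$ is an average of $m$ independent variables with mean $D(S)$ and values in $[0,tD(S)]$. By Hoeffding's inequality, (2) fails with probability at most $2N^n\exp(-2m\varepsilon^2/t^2)$. This is at most $1/4$ for a suitable $m=O(n^3\log N)$. □

A number is called *admissible* for $v\in K$ if it equals $k\varepsilon\Lambda/(mw_v)$ for an integer $1\le k\le2m/\varepsilon$. Put $h=\lceil\varepsilon^{-1}\ln m\rceil+2$. A *sketch* consists of at most $n$ disjoint nonempty sets $T_j\subset K$ with $\#T_j\le h$, together with an admissible number $\delta_u$ for each of their elements $u$. One should think of $T_j$ as a sample from the $j$-th optimal cluster, and of $\delta_u$ as the distance from $u$ to its center.

Given a sketch, let $u_j\in T_j$ minimize $\delta_u$, and define

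$$r_j=\delta_{u_j},\qquad F_j=\{i\in I:d(i,u_j)\le r_j\},\qquad\sigma_j(v)=\max\Big\{1,\ \max_{u\in T_j}\frac{d(v,u)-\delta_u}{r_j}\Big\}.$$

**Lemma 2.** *(a correct sketch)*
*Assume (2). Then there are a partition of $K$ into at most $n$ sets $K_j$, indices $o_j\in I$, admissible numbers $\delta_v$ for all $v\in K$, and a sketch with these numbers and with $T_j\subset K_j$, such that*

*(i) $\sum_{v\in K}w_v\delta_v\le(1+7\varepsilon)D^*$;*

*(ii) $o_j\in F_j$, and each $v\in K_j$ satisfies $d(v,o_j)\le\delta_v$ and $\sigma_j(v)r_j\le\delta_v$;*

*(iii) for each $j$ and each $\ell\in K$, the indices $v\in K_j$ with $d(v,\ell)-\delta_v>\sigma_j(\ell)r_j$ contribute at most the fraction $\varepsilon$ to $\sum_{v\in K_j}w_v\delta_v$.*

*Proof.* Assign each $v\in K$ to a nearest element of an optimal set $S^*$. Let $K_j$ be the nonempty clusters and $o_j$ their centers. Since $w_vd(v,S^*)\le\hat D(S^*)\le2\Lambda$, there is a least admissible number $\delta_v\ge d(v,S^*)$. Then $\sum_vw_v\delta_v\le\hat D(S^*)+\varepsilon\Lambda$, which gives (i).

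Next we use an $\varepsilon$-net argument as in [13]. Give $K_j$ the probability distribution proportional to $w_v\delta_v$. For each $\ell\in K$, order $K_j$ by decreasing $d(v,\ell)-\delta_v$ and take the shortest initial segment of probability at least $\varepsilon$. Since $m(1-\varepsilon)^{h-1}<1$, some sample of $h-1$ points meets all these segments. Let $T_j$ consist of this sample and a minimizer of $\delta_v$ on $K_j$.

In the order belonging to $\ell$, the indices described in (iii) precede every element of $T_j$. They therefore form a proper initial part of the segment, and (iii) follows.

Finally, $d(u_j,o_j)\le r_j$. For $u,v\in K_j$ we have $r_j\le\delta_v$ and $d(v,u)\le\delta_v+\delta_u$. This proves (ii). □

There are $\exp(O(n\log^2m))$ sketches. If $\log N\le n^2$, this number is at most a constant times $2^{O(n\log^2n)}$. Otherwise $n<\sqrt{\log N}$, and it is $N^{O(1)}$. Hence all sketches can be listed in time $2^{O(n\log^2n)}L^{O(1)}$.

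## 3. Scenario reduction

The algorithm groups the indices $j$ of a sketch into *blocks* with one or two members. Each block has one leader.

**Algorithm 1.** (selection with shared leaders)
Draw $K$ and $w$ as in Lemma 1. For every sketch, carry out the following steps.

*Step 1 (pairing).* Consider the triples $(i,j,\ell)$ with $i\ne j$, $\ell\in K$ and $\theta:=\max\{\sigma_i(\ell),\sigma_j(\ell)\}\le6/5$, in nondecreasing order of $\theta$. If neither $i$ nor $j$ has been paired, form the block $\{i,j\}$ and put

$$\ell_i=\ell_j=\ell,\qquad\theta_i=\theta_j=\theta,\qquad\rho_i=\theta r_i,\qquad\rho_j=\theta r_j.$$

Every $j$ that remains unpaired forms a block $\{j\}$ with $\ell_j=u_j$, $\theta_j=6/5$ and $\rho_j=r_j$.

*Step 2 (linear program).* For $v\in K$ and $f\in F_j$ put

$$d_j(v,f)=\max\{d(v,f),\ \sigma_j(v)r_j,\ d(v,\ell_j)-\rho_j\}.\tag{3}$$

For a block $b$, let $\mathbf f=(f_j)_{j\in b}$ range over $\prod_{j\in b}F_j$. Minimize

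$$\sum_{v\in K}w_vL_v,\qquad L_v:=\sum_{b,\mathbf f}\sum_{j\in b}z_{vb\mathbf fj}\,d_j(v,f_j),\tag{4}$$

over $y,z\ge0$, subject to

$$\sum_{\mathbf f}y_{b\mathbf f}=1\ \ \forall b,\qquad\sum_{j\in b}z_{vb\mathbf fj}\le y_{b\mathbf f}\ \ \forall v,b,\mathbf f,\qquad\sum_{b,\mathbf f}\sum_{j\in b}z_{vb\mathbf fj}=1\ \ \forall v.$$

*Step 3 (rounding).* Independently for each block $b$, draw $\mathbf f$ with probability $y_{b\mathbf f}$. With probability $\#b/5$, replace a uniformly chosen entry of $\mathbf f$ by the leader of $b$. Let $S$ be the set of all resulting entries. Perform this step 2000 times independently.

Among all sets obtained, take one with the least $D(S)$ and enlarge it to $n$ elements. Return $J=I\setminus S$ with the optimal redistribution of [9].

*Example 1.* (the gain from sharing)
Suppose that $v$ is assigned with mass $1/2$ to each of two blocks at distance $1$, and that all $r_j$ and $\rho_j$ equal $1$. Then $v$ is within distance $2$ of both leaders, and within distance $3$ of any scenario drawn for a member to which it is assigned. Let each entry be replaced with probability $p$. For two blocks of size one, the resulting bound on the expected distance is

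$$1+\tfrac14(1+p)^2+\tfrac14(1-p)^2\ge\tfrac32.$$

For two blocks of size two it is

$$1+\tfrac14(1+p)^2+\tfrac14(1-2p)^2,$$

which attains its minimum $29/20$ at $p=1/5$.

We first check that the enlarged distances (3) hardly affect the optimal value.

**Lemma 3.** *(value of the linear program)*
*Assume (2). For the sketch of Lemma 2, the minimum of (4) is at most $(1+2\varepsilon)(1+7\varepsilon)D^*$.*

*Proof.* In each block choose $\mathbf f=(o_j)_{j\in b}$, and assign $v\in K_j$ to $j$. By (ii), the first two terms in (3) are at most $\delta_v$. Moreover $d(v,u_j)\le\delta_v+r_j$, so the third term is at most $\delta_v$ if $j$ is unpaired.

If $j$ is paired, then $\rho_j\ge\sigma_j(\ell_j)r_j$. Hence the third term exceeds $\delta_v$ only for the indices described in (iii) with $\ell=\ell_j$. Since $u_j\in T_j$, we also have $d(u_j,\ell_j)\le r_j+\rho_j$. Thus even these indices satisfy

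$$d(v,\ell_j)-\rho_j\le\delta_v+2r_j\le3\delta_v.$$

The assertion follows from (i) and (iii). □

To analyze the rounding we put $\beta=0.462$, $\gamma=0.035$ and, for $0<z\le1$,

$$A(z)=\big(1-\tfrac45z\big)^{1/z},\qquad B_\kappa(z)=\big((1-\tfrac\kappa5)(1-z)\big)^{1/z},\quad\kappa=1,2.$$

**Lemma 4.** *(elementary estimates)*
*For $0<z\le1$,*

$$A\le\beta-\tfrac z5,\qquad B_2\le\tfrac z5,\qquad B_1\le\tfrac16,\qquad B_1\le\tfrac z5+0.09.$$

*Consequently,*

$$A+B_2\le\beta,\qquad A+B_1\le\tfrac65\beta,\qquad z(A+B_1-\beta)\le\gamma.\tag{5}$$

*Proof.* By continuity it suffices to show that the following four functions are positive on $(0,1)$. The table records direct evaluations at one point $z_0$.

| $\psi(z)$ | $z_0$ | $\psi(z_0)\ge$ | $\psi'(z_0)\in$ |
|---|---|---|---|
| $\ln(\beta-z/5)-z^{-1}\ln(1-4z/5)$ | $0.39$ | $0.0017$ | $[0,\,0.0021]$ |
| $z\ln(z/5)-\ln(3(1-z)/5)$ | $0.375$ | $0.009$ | $[0,\,0.010]$ |
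| $-z\ln6-\ln(4(1-z)/5)$ | $0.45$ | $0.014$ | $[0,\,0.027]$ |
| $z\ln(z/5+0.09)-\ln(4(1-z)/5)$ | $0.32$ | $0.010$ | $[0,\,0.016]$ |

The last three functions are sums of convex functions. For the first, the power series of the logarithm gives

$$\psi''(z)\ge0.34+0.61z-\frac{0.04}{(\beta-z/5)^2}.$$

The fraction is convex in $z$, and its values at $0$ and $1$ show that it is at most $0.19+0.40z$. So this function is convex as well.

In every row $\psi'(z_0)\ge0$ and $\psi(z_0)>z_0\psi'(z_0)$. The tangent at $z_0$ is therefore positive on $[0,1]$, and $\psi$ lies above it.

For (5), note that $0.09\le\beta/5$ and $z(1/6-z/5)\le5/144<\gamma$. □

The next lemma treats a single block. Its error term is proportional to the length of the interval $[a/r,\theta)$. Step 1 will make these intervals disjoint.

**Lemma 5.** *(one block)*
*Let $a\ge1$, $0<r\le a$ and $0<z\le1$. Suppose that either $\kappa=1$, $\theta=6/5$, $\rho=r$, or $\kappa=2$, $1\le\theta\le6/5$, $\rho=\theta r$. Define*

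$$g(t)=\begin{cases}1,&0\le t<a,\\1-\frac45z,&a\le t<a+\rho,\\(1-\frac\kappa5)(1-z),&a+\rho\le t<a+2r,\\0,&t\ge a+2r,\end{cases}\tag{6}$$

*and put $G=\int_0^3g(t)^{1/z}dt$ and $\tau=5\max\{\theta-a/r,\,0\}$. Then*

$$z\,\big(G-(1+\beta)a\big)\le\gamma\tau.$$

*Proof.* Put $s=a/r\ge1$ and note that $0\le\tau\le1$. The successive values of $g^{1/z}$ are $1\ge A\ge B_\kappa\ge0$, and $A\le\beta$. If $a\ge3/2$, then $G\le a+\beta\max\{3-a,0\}\le(1+\beta)a$. So we may assume $a<3/2$.

*Case $\kappa=1$.* The third interval in (6) meets $[0,3]$ in length at most $\bar r:=\min\{r,1\}$, because $a+r\ge2$ when $r\ge1$. Since $A-\beta s\le0$, we obtain

$$G-(1+\beta)a\le r(A-\beta s)+\bar rB_1\le\bar r\,(A+B_1-\beta s).$$

For $s\ge6/5$ this is nonpositive by (5). Otherwise $s=\tau+\frac65(1-\tau)$, and (5) gives

$$z(A+B_1-\beta s)\le\tau z(A+B_1-\beta)\le\gamma\tau.$$

*Case $\kappa=2$, $\theta\le s$.* Since $2-\theta\le\theta$,

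$$G\le a+\theta rA+(2-\theta)rB_2\le a+\theta r\beta\le(1+\beta)a.$$

*Case $\kappa=2$, $\theta>s$.* Here $\rho=a+(\theta-s)r\le a(1+\tau/5)$. We use $A\le\beta-z/5$, $B_2\le z/5$ and $\beta-2z/5>0$ to get

$$G\le a+\frac z5(3-a)+\Big(\beta-\frac{2z}5\Big)a\Big(1+\frac\tau5\Big).$$

As $\tau\le1\le a$, it follows that

$$z\big(G-(1+\beta)a\big)\le\tau\Big[\frac{az}5\Big(\beta-\frac{2z}5\Big)-\frac35z^2(a-1)\Big].$$

The bracket is affine in $a$. At $a=1$ it is at most $\beta^2/8<0.027$. At $a=3/2$ it equals $0.3\beta z-0.42z^2<0.012$. Both bounds are below $\gamma$. □

**Lemma 6.** *(rounding)*
*For every sketch and every $v\in K$, one execution of Step 3 satisfies $\mathbb E\,d(v,S)\le1.497\,L_v$.*

*Proof.* Put $z_b=\sum_{\mathbf f,j}z_{vb\mathbf fj}$ and consider only the blocks with $z_b>0$. These numbers sum to one. Let $a_b$ be the least value of $d_j(v,f_j)$ over all $(\mathbf f,j)$ with $z_{vb\mathbf fj}>0$, and let $j(b)\in b$ be a member at which it is attained. We write $r_b,\rho_b,\theta_b$ for the parameters of $j(b)$. By (3),

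$$a_b/r_b\ge\sigma_{j(b)}(v)\ge1.\tag{7}$$

Also by (3), the leader of $b$ is within distance $a_b+\rho_b$ of $v$. Every element of $F_{j(b)}$ is within distance $a_b+2r_b$ of $v$, since this set has diameter at most $2r_b$.

*The intervals $[a_b/r_b,\theta_b)$ are pairwise disjoint.* Suppose that the intervals of two blocks $b\ne b'$ meet, and put $i=j(b)$, $j=j(b')$. By (7),

$$\max\{\sigma_i(v),\sigma_j(v)\}<\min\{\theta_i,\theta_j\}\le6/5.$$

So Step 1 examined the triple $(i,j,v)$ while both $i$ and $j$ were unpaired. It would have put them into one block, a contradiction. All the intervals lie in $[1,6/5]$, and hence

$$\sum_b\tau_b\le1,\qquad\tau_b:=5\max\{\theta_b-a_b/r_b,\,0\}.\tag{8}$$

*Reduction to independent variables.* Given the tuple $\mathbf f$ drawn in block $b$, mark at most one member of $b$, choosing $j$ with probability $z_{vb\mathbf fj}/y_{b\mathbf f}$. Do this independently of the replacement and of the other blocks. Some member is marked with probability $z_b$. Define

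$$Y_b=\begin{cases}a_b,&\text{if a member is marked and its entry is not replaced},\\a_b+2r_b,&\text{if there is neither a mark nor a replacement},\\a_b+\rho_b,&\text{otherwise}.\end{cases}$$

In the second case $S$ contains an element of $F_{j(b)}$. In the third case it contains the leader. Put $Z_b=d_j(v,f_j)-a_b\ge0$ if $j$ is marked, and $Z_b=0$ if there is no mark. Then

$$d(v,S)\le\min_bY_b+\sum_bZ_b,\qquad\mathbb E\sum_bZ_b=L_v-\sum_bz_ba_b\ge0.\tag{9}$$

The $Y_b$ are independent. Each entry is replaced with probability $1/5$, so $g_b(t):=\mathbb P(Y_b>t)$ is the function (6) with $\kappa=\#b$.

*Estimate of the minimum.* Rescale the distances so that $\min_ba_b=1$. Then $\min_bY_b\le3$ by (7). The weighted inequality of arithmetic and geometric means, Lemma 5 and (8) give

$$\mathbb E\min_bY_b=\int_0^3\prod_bg_b(t)\,dt\le\sum_bz_b\int_0^3g_b(t)^{1/z_b}dt\le(1+\beta)\sum_bz_ba_b+\gamma.$$

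Since $\sum_bz_ba_b\ge1$, the right-hand side is at most $1.497\sum_bz_ba_b$. Together with (9) this proves the lemma. □

**Theorem 1.** *(bounds)*
*Let $c$ be a metric on the scenarios, and let the data be rational with input length $L$. Algorithm 1 runs in time $2^{O(n\log^2n)}L^{O(1)}$. It returns an index set $J$ with $\#J=N-n$ and a measure $Q$ on the preserved scenarios such that, with probability at least $1/2$,*

$$\tfrac23\,D_J\ \le\ D^*\ \le\ D_J=\hat\mu_c(P,Q).$$

*Proof.* Blocks have at most two members, so the linear program has polynomial size. The running time follows from the number of sketches. The relations $D^*\le D_J=\hat\mu_c(P,Q)$ always hold, the equality by [9, Theorem 2].

Assume (2) and consider the sketch of Lemma 2. Step 3 produces at most $n$ indices. By Lemmas 3 and 6,

$$\mathbb E\,D(S)\le\frac{\mathbb E\,\hat D(S)}{1-\varepsilon}\le\frac{1.497(1+2\varepsilon)(1+7\varepsilon)}{1-\varepsilon}\,D^*\le1.499\,D^*.$$

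By Markov's inequality, all 2000 repetitions exceed $\frac32D^*$ with probability at most $(1.499/1.5)^{2000}<1/3$. The probability of success is thus at least $\frac34\cdot\frac23=\frac12$. □

Taking the best of $k$ independent runs reduces the probability of failure to $2^{-k}$.

## 4. Limits of scenario reduction algorithms

We now show that the value $29/20$ from Example 1 limits every efficient algorithm.

For a constant $\eta_0>0$, the *gap problem* is to distinguish satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\eta_0M$ clauses. It is NP-hard for some $\eta_0$ [2]. The gap exponential time hypothesis (Gap-ETH) [8,16], in its randomized form, asserts that for some $\eta_0,c_0>0$ no randomized algorithm solves it in time $O(2^{c_0M})$.

Let $C$ be a uniformly random $R$-tuple of clauses, and let $V$ consist of one uniformly chosen variable from each of them. One player sees $C$ and names a satisfying assignment for each of its clauses. Another player sees $V$ and names $R$ truth values. They win if their answers agree on $V$. We use the following consequence of the parallel repetition theorem [18]. For all $\eta_0,\eta>0$ and all sufficiently large $R$, if every assignment violates at least the fraction $\eta_0/2$ of the clauses, the players win with probability at most $\eta$.

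The construction below combines the covering gadget of [10,15], the passage from covering to distances of [12], and the grouping of clauses of [7]. Its gain over $1+1/e$ comes from comparing only two answers in each test and accounting exactly for the preserved test scenarios.

**Theorem 2.** *(hardness)*
*Let $\alpha<29/20$, and consider problem (1) with $c(\omega,\tilde\omega)=\|\omega-\tilde\omega\|_\infty$ and with the dimension as part of the input.*

*(a) It is NP-hard to find a feasible $J$ with $D_J\le\alpha D^*$.*

*(b) If Gap-ETH holds, then for no function $f$ does an algorithm with running time $f(n)L^{O(1)}$ find such a set with probability at least $1/2$.*

*Proof.* Every finite metric is realized in the maximum norm by $\omega_i=(d(i,j))_{j\in I}$. We construct a metric bounded by $3$, and we allow some probabilities to vanish. Mixing in a sufficiently small constant multiple of the uniform distribution makes them positive and changes all values $D(S)$ by an arbitrarily small amount.

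*Construction.* Split the clauses into $\nu\le M$ groups of equal size. If necessary, first add fewer than $\nu$ copies of a clause. This leaves a gap of at least $\eta_0/2$. A *position* is an $R$-tuple of groups, and we put $n=\nu^R$. Every tuple $C$ of clauses has a position $u(C)$, which is uniformly distributed when $C$ is.

A *label* $\lambda$ of a position names, for each coordinate and each clause in the corresponding group, a satisfying assignment of that clause. A label of $u(C)$ thus determines an answer $\lambda(C,V)\in\{0,1\}^R$ on $V$.

There are two kinds of scenarios.

- The *label scenarios* are the pairs $(u,\lambda)$ of a position and one of its labels. They have probability zero.
- The *tests* are the possible outcomes $(C,V,C',\varphi)$ of the following experiment, with their probabilities. Draw $(C,V)$ as above. Draw $C'$ as a conditionally independent copy of $C$ given $V$. Draw a function $\varphi:\{0,1\}^R\to\{0,1\}$ uniformly and independently.

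Join the test $(C,V,C',\varphi)$ to $(u(C),\lambda)$ if $\varphi(\lambda(C,V))=0$, and to $(u(C'),\lambda')$ if $\varphi(\lambda'(C',V))=1$. Let $d$ be the path distance in this bipartite graph, truncated at $3$.

*Satisfiable formulas.* At every position preserve the label given by a fixed satisfying assignment. In each test the two answers coincide, so the test is adjacent to a preserved scenario. Hence $D^*\le1$.

*Formulas with a gap.* Let $S$ be any set of $n$ scenarios, and let $k_u$ be the number of its labels at position $u$. Put $\chi_u=1$ if $u$ is one of the two positions of some test in $S$, and $\chi_u=0$ otherwise. Then

$$\frac1n\sum_u\Big(k_u+\frac{\chi_u}2\Big)\le1.\tag{10}$$

Put $\xi_u=2^{-k_u}$ and $\xi'_u=(1-\chi_u)2^{-k_u}$, and let $\bar\xi,\bar\xi'$ be their averages over all positions. For integers $k\ge0$ we have $2\cdot2^{-k}+k\ge2$ and $3\cdot2^{-k}+k\ge5/2$. Therefore

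$$2\xi_u+\xi'_u+k_u+\chi_u/2\ge5/2$$

for every $u$. By (10) this gives $2\bar\xi+\bar\xi'\ge3/2$. The Cauchy-Schwarz inequality now yields

$$\bar\xi^{\,2}+\bar\xi'^{\,2}\ge\frac{(3/2)^2}5=\frac9{20}.\tag{11}$$

Call a test *missed* if it has no neighbor in $S$, and write $u=u(C)$, $u'=u(C')$. Two tests at distance $2$ have a common neighbor and hence a common position. So a test outside $S$ has distance at least

$$1+\mathbf 1_{\{\text{missed}\}}\big(1+(1-\chi_u)(1-\chi_{u'})\big)\tag{12}$$

from $S$. Each test has probability at most $2^{-2^R}/n$, so the tests in $S$ have total probability at most $2^{-2^R}$.

Say that $(C,V,C')$ *agrees* if $\lambda(C,V)=\lambda'(C',V)$ for some preserved labels $\lambda$ of $u$ and $\lambda'$ of $u'$. If it does not agree, being missed prescribes at most $k_u+k_{u'}$ values of $\varphi$, without conflict. The test is then missed with conditional probability at least $\xi_u\xi_{u'}$.

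Fix an integer $H$. At each position with $1\le k_u\le H$, list the preserved labels as $\lambda_u^1,\dots,\lambda_u^H$, with repetitions if needed. At the other positions choose these labels arbitrarily. For fixed $i,j$, the labels $\lambda^i$ define a strategy of the first player. The labels $\lambda^j$ define a randomized strategy of the second player, who can draw $C'$ given $V$. By a union bound,

$$\mathbb P(\text{agreement and }k_u,k_{u'}\le H)\le H^2\eta.$$

If $k_u>H$ or $k_{u'}>H$, then $\xi_u\xi_{u'}\le2^{-H}$. Taking expectations in (12), we obtain

$$D(S)\ge1+\mathbb E[\xi_u\xi_{u'}]+\mathbb E[\xi'_u\xi'_{u'}]-2H^2\eta-2^{1-H}-3\cdot2^{-2^R}.$$

Given $V$, the positions $u$ and $u'$ are independent and identically distributed. By Jensen's inequality,

$$\mathbb E[\xi_u\xi_{u'}]=\mathbb E\big[\mathbb E[\xi_u\mid V]^2\big]\ge\bar\xi^{\,2},$$

and the same holds for $\xi'$. Choose first $H$ large, then $\eta$ small, and then $R$ large, all depending only on $\alpha$ and $\eta_0$. By (11), $D^*$ then exceeds a constant larger than $\alpha$. An algorithm with factor $\alpha$ therefore solves the gap problem.

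*Size of the instance.* There are polynomially many tests and at most $\nu^R7^{R\lceil M/\nu\rceil}$ label scenarios. For $\nu=M$ the reduction takes polynomial time, which proves (a).

For constant $\nu$, the number $n=\nu^R$ is constant, and the input length is $2^{O(RM/\nu)}M^{O(1)}$. If $\nu$ is large enough, an algorithm with running time $f(n)L^{O(1)}$ would solve the gap problem in time $O(2^{c_0M})$. This proves (b). □
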